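# Starvation under gradient-based Markov sampling: a convergence trichotomy for GMS-GT-VR

Claude

*Autonomous unpublished manuscript*

**Abstract:** The GMS-GT-VR algorithm of Zan and Chen refreshes the snapshots of agents with large local gradients more often than those of the others. We ask what happens to an agent whose local gradient vanishes at the solution. For strongly convex local objectives and the stationary sampler, there are three regimes. If all local gradients vanish at the solution, or if none does, convergent runs converge linearly. If only some vanish, those agents are refreshed $O(\log k)$ times in $k$ iterations, and the distance to the solution decays at the sharp polynomial order $1/k$. We also show that no continuous rule based on gradient norms can improve appreciably on Bernoulli refreshing when refreshes are scarce. On homogeneous Gaussian regression with $n$ agents in dimension $d\ge2$, stationary Markov sampling loses a factor of order at least $n^{1/d}$ in the mean-square rate. On an open set of least-squares problems, it loses mean-square linear convergence altogether.

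**Keywords:** distributed stochastic optimization; variance reduction; gradient tracking; adaptive sampling; lower bounds

**Mathematics Subject Classification:** 90C15, 62L20, 68W15

## 1. Introduction

Variance reduction gives stochastic gradient methods a linear rate on strongly convex finite sums. Johnson and Zhang obtained this rate by correcting each sampled gradient with a full gradient stored at a snapshot [1]. Hofmann et al. [2] and Kovalev, Horváth, and Richtárik [3] showed that the snapshot can be refreshed by a coin toss. Over networks, Xin, Khan, and Kar [4] and Li, Lin, and Fang [5] proved linear rates for variance-reduced gradient tracking. Jiang et al. analyzed GT-VR, in which each agent tosses its own coin, on nonconvex problems [6].

Several works go beyond uniform sampling. The closest to ours is that of Morin and Giselsson, who allow unequal but fixed update frequencies and prove rates that are limited by the smallest one [7]. Zhao, Lyu, and Kolar adapt the distribution of the sampled component [8]. Liu, Guo, and Han tie the refresh probability to momentum parameters [9]. Even [10] and Zhu, Heath, and Mitra [11] update the gradient memory along a fixed Markov chain. In none of these works does a stored gradient determine its own lifetime.

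Zan and Chen introduced exactly this feedback [12]. Their GMS-GT-VR algorithm uses the gradient-based Markov subsampling (GMS) of Gong, Xi, and Xu [13] to select $q\ll n$ agents, favoring large stored gradients. They state an $O(1/k)$ stationarity bound under a lower bound on $q\min_i\pi_i$, where $\pi$ is the stationary distribution of the sampler. That hypothesis forces $q>0.79n$. Moreover, $\pi$ changes with the iterates and may degenerate as they converge.

This suggests a question: *what happens to an agent that agrees with the solution?* Such an agent reports a small gradient and is rarely selected. Yet the noise it sends into the network depends on the error of its snapshot, and only a refresh reduces that error. The mechanism resembles Bouchaud's trap model [14], except that here convergence itself deepens the traps. To our knowledge, it has not been analyzed for variance-reduced methods.

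Our contributions are as follows.

1. *A trichotomy with a sharp exponent.* For every $q\ge1$ and every connected network, we analyze the stationary sampler without assuming a lower bound on $\pi$. The rate is linear when all or none of the local gradients vanish at the solution, and of order $1/k$ otherwise (Theorems 1–3).
2. *A limit on all gradient-norm rules.* We prove that the smallest limiting refresh probability caps the mean-square rate of every rule driven by the stored gradient norms. Bernoulli refreshing nearly attains the best possible cap among continuous rules (Theorem 4).
3. *Consequences for burn-in and generic data.* With a finite burn-in $t_0$, the rate exponent can be as small as $n^{-(t_0+1)}$. Substantial losses also occur when no local gradient vanishes at the solution (Corollary 1 and Section 4).

Section 2 describes the algorithms, Section 3 states the results, Section 4 treats three concrete cases, and Section 5 concludes. The remaining proofs are in the Appendix.

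## 2. Methodology

We consider $n\ge2$ agents and the problem

$$\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)=\frac1{m_i}\sum_{j=1}^{m_i}f_{i,j}(x),\tag{2.1}$$

with a minimizer $x^*$.

### 2.1. Notation and preliminaries

Bold letters denote vectors stacked over the agents, and $n\times n$ matrices act on them blockwise. Let $J=\mathbf 1\mathbf 1^\top/n$ and $\mathbf x^*=\mathbf 1\otimes x^*$. We write $\mathbb E[Y;A]$ for $\mathbb E[YI_A]$. Positive constants $c,C$ do not depend on $k$ and may change from line to line.

**Definition 1.** Agent $i$ is *neutral* if $\nabla f_i(x^*)=0$. The set of neutral agents is $Z$. Agent $i$ is *noisy* if, for some $\sigma>0$ and all $x,x'$,

$$\frac1{m_i}\sum_{j}\big\|\nabla(f_{i,j}-f_i)(x)-\nabla(f_{i,j}-f_i)(x')\big\|^2\ge\sigma^2\|x-x'\|^2 .$$

Lower bounds need a condition of this kind, since a stale snapshot is harmless if it produces no noise.

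### 2.2. The GT-VR algorithm with a general refresh rule

The *score* of agent $i$ is the norm $g_i^k=\|\nabla f_i(\tau_i^k)\|$ of its stored gradient. A *score rule* draws a set $S$ of agents from a law that depends only on the score vector $g$. We write $p_i(g)=\mathbb P(i\in S)$, $p_i^k=p_i(g^k)$, and $g_i^*=\|\nabla f_i(x^*)\|$.

**Algorithm 1.** Start from $x_i^1=\tau_i^1=x^1$ and $y_i^1=v_i^1=\nabla f_i(x^1)$. For $k=1,2,\dots$:

1. Set $\mathbf x^{k+1}=W(\mathbf x^k-\eta\mathbf y^k)$.
2. Draw $S^{k+1}$ using $g^k$ and fresh randomness. Set $\tau_i^{k+1}=x_i^{k+1}$ if $i\in S^{k+1}$, and $\tau_i^{k+1}=\tau_i^k$ otherwise.
3. Each agent draws $s=s_i^{k+1}$ uniformly and independently from $\{1,\dots,m_i\}$ and sets $v_i^{k+1}=\nabla f_{i,s}(x_i^{k+1})-\nabla f_{i,s}(\tau_i^{k+1})+\nabla f_i(\tau_i^{k+1})$.
4. Set $\mathbf y^{k+1}=W(\mathbf y^k+\mathbf v^{k+1}-\mathbf v^k)$.

GT-VR includes each agent in $S$ independently with a fixed probability, which we take to be $q/n$.

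Two points of interpretation should be recorded. First, an unselected agent keeps its snapshot, as in [6] and in (A.8) of [12], although the pseudocode of [12] prints $x_i^k$ there. Second, scores are evaluated at the snapshots, as in Algorithm 2 of [12]. Evaluating them at the current iterates would require every full local gradient at every step.

### 2.3. The GMS-GT-VR algorithm

From its current agent $z$, the sampler proposes a uniformly random agent $j$. It accepts with probability $\min\{1,g_j/g_z\}$, read as $1$ when $g_z=0$. Our results cover both treatments of a rejection.

- If a rejection repeats the current state, the chain is reversible with respect to $\pi_i\propto g_i$, the law stated in [12].
- If proposals are redrawn until one is accepted, as described in Section 2.3 of [12], the chain is reversible with respect to $\pi_i\propto\sum_j\min\{g_i,g_j\}$; compare [15].

When $g=0$, we take $\pi$ uniform. With *burn-in* $t_0$, the first state $z_1$ is uniform and $S=\{z_{t_0+1},\dots,z_{t_0+q}\}$. The *stationary sampler* has $z_1\sim\pi$ and $S=\{z_1,\dots,z_q\}$. An agent that occurs several times is refreshed once. The analysis in [12] uses the stationary law, whereas its description of the implementation takes $t_0=0$. We treat both.

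### 2.4. Application to distributed multiple linear regression

Let $f_{i,j}(x)=\frac12(b_{i,j}-a_{i,j}^\top x)^2$, and suppose that the features of agent $i$ span $\mathbb R^d$. Then $f_i$ is strongly convex. The agent fails to be noisy only if $a_{i,j}a_{i,j}^\top w$ is independent of $j$ for some $w\ne0$. When $d\ge2$, two features are linearly independent, so this common value would be zero, which forces $w=0$. Thus the agent is always noisy when $d\ge2$. When $d=1$, it is noisy unless all $a_{i,j}^2$ coincide.

## 3. Theoretical results

**Assumption 1.** Each $\nabla f_{i,j}$ is $L$-Lipschitz. The matrix $W$ is doubly stochastic with positive diagonal, and $\rho=\|W-J\|<1$.

**Assumption 2.** Each $f_i$ is $\mu$-strongly convex.

We put $\kappa=L/\mu$, $\lambda=1-\rho$, and $\theta=104\,\eta\kappa L/\lambda^3$. The errors are

$$X_k=\|\mathbf x^k-\mathbf x^*\|,\qquad r_i^k=\|\tau_i^k-x^*\|,\qquad R_k^2=\sum_i(r_i^k)^2,$$

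and $\mathcal C=\{X_k\to0\}$ is the event of convergence.

**Definition 2.** A step-size $\eta>0$ is *regular* if, along every finite sequence of samples and refresh sets, $\tau_i^k\ne x^*$ and $\nabla f_i(\tau_i^k)\ne0$ for all $i$.

**Lemma 1.** *Suppose that the $f_{i,j}$ are real analytic, that $x^1\ne x^*$, and that $\nabla f_i(x^1)\ne0$ for all $i$. Then all but countably many step-sizes are regular.*

**Lemma 2.** *If $G=\max_jg_j>0$, the stationary sampler satisfies*

$$\frac{g_i}{nG}\le p_i(g)\le q\pi_i\le\frac{qn\,g_i}{G},\qquad \mathbb P(S=\{i\})\ge\frac{g_i}{n^qG}.\tag{3.1}$$

The lower bound requires neither convexity nor a small step-size.

**Theorem 1 (Starvation).** *Under Assumption 1, use the stationary sampler and a regular step-size. Suppose that some agent is not neutral, and that some noisy agent $i$ satisfies $\|\nabla f_i(x)\|=O(\|x-x^*\|^\beta)$ as $x\to x^*$, where $\beta\ge1$. Then, almost surely,*

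$$\limsup_{k\to\infty}k^{1/\beta}X_k=\infty,\qquad \sum_kk^{\max\{2/\beta-1,\,0\}}X_k^2=\infty .$$

*Every neutral agent satisfies the growth condition with $\beta=1$.*

**Theorem 2 (Trichotomy).** *Under Assumptions 1 and 2, use the stationary sampler and a regular step-size*

$$\eta\le\bar\eta:=\frac{\lambda^3}{10^4\,qn^2\kappa^3L}.$$

*Then $\mathbb P(\mathcal C)>0$, and the following statements hold.*

*(a) If all agents are neutral, then $\mathbb EX_k^2=O((1-\eta\mu/4)^k)$ and $\mathbb P(\mathcal C)=1$.*

*(b) If no agent is neutral, then $p^*=\min_ip_i(g^*)>0$, and almost surely on $\mathcal C$,*

$$\limsup_{k\to\infty}k^{-1}\log X_k^2\le-\min\{\eta\mu/4,\ (1-3\theta)p^*\}.$$

*(c) If some but not all agents are neutral, then for every $\epsilon>0$ there is an event $\mathcal C_\epsilon\subset\mathcal C$ with $\mathbb P(\mathcal C\setminus\mathcal C_\epsilon)\le\epsilon$ such that*

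$$\mathbb E[X_k;\mathcal C_\epsilon]=O(1/k),\qquad \sum_{t\ge k}\mathbb E[X_t^2;\mathcal C_\epsilon]=O(1/k).$$

*On $\mathcal C_\epsilon$, each neutral agent is refreshed $O(\log k)$ times in expectation up to time $k$.*

**Remark 1 (Sharpness).** Suppose that in case (c) one neutral agent is noisy. Summing the last bound over dyadic blocks and applying Theorem 1, we obtain, almost surely on $\mathcal C$,

$$\sum_kk^\alpha X_k^2<\infty\quad\Longleftrightarrow\quad\alpha<1 .$$

This is the threshold of the sequence $X_k=1/k$. Intuitively, a neutral snapshot at distance $r$ survives for about $1/r$ iterations and produces noise of size $r$ throughout. In case (a), all scores shrink together, and normalization cancels this effect.

When the components within each agent are sufficiently similar, the restriction to $\mathcal C$ disappears.

**Theorem 3 (Almost sure rate).** *In the setting of Theorem 2, suppose that every $\nabla(f_{i,j}-f_i)$ is $\delta$-Lipschitz, with*

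$$\delta\le\mu\lambda/(100\sqrt n).\tag{3.2}$$

*Then $\mathbb P(\mathcal C)=1$. In case (c), $X_k=O(k^{-1}\log\log k)$ almost surely. If a neutral agent is also noisy, then $\limsup_kkX_k=\infty$ almost surely.*

We next compare arbitrary score rules.

**Definition 3.** The *mean-square exponent* is $\Lambda=-\limsup_kk^{-1}\log\mathbb EX_k^2$. Mean-square convergence is linear exactly when $\Lambda>0$.

**Theorem 4 (A limit on score rules).** *Let Assumption 1 hold, and let $q<n$.*

*(a) If all agents are noisy and $\eta$ is regular, every score rule satisfies, for every $i$,*

$$\Lambda\le-\log(1-\bar p_i),\qquad \bar p_i:=\lim_{\epsilon\downarrow0}\ \sup_{\|g-g^*\|\le\epsilon}p_i(g).$$

*In particular, if the $p_i$ are continuous at $g^*$ and $\sum_ip_i\le q$, then $\Lambda\le-\log(1-q/n)$.*

*(b) Under Assumption 2 and $\theta<1/3$, GT-VR satisfies $\Lambda\ge\min\{\eta\mu/4,\ (1-3\theta)q/n\}$.*

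Thus, when $q/n\le\eta\mu/4$ and $\theta\le1/6$, no continuous score rule improves the exponent of GT-VR by more than a factor $1+O(\theta+q/n)$. Part (b) is a bound of a familiar type [3,5,7], included for this comparison.

**Corollary 1 (Burn-in).** *Under the hypotheses of Theorem 4(a), suppose that exactly one agent is neutral. Then GMS with finite burn-in $t_0$ satisfies*

$$\Lambda\le-\log\big(1-n^{-(t_0+1)}\big).$$

*If Assumption 2 also holds and $3\theta<n^{-(t_0+1)}$, then $\Lambda>0$.*

**Remark 2 (Mixing is harmful).** In this situation, linear convergence survives only because the chain has not mixed. Each burn-in step lowers the cap on $\Lambda$ by a factor of about $n$. Even at $t_0=0$, the cap is about $1/n$, however large $q$ is.

## 4. Case studies

The following three studies are analytical. In the first two, no agent is neutral.

**Homogeneous regression.** One might expect GMS to behave like uniform sampling when all agents have the same data distribution. However, the rate is limited by the smallest of $n$ random scores.

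**Corollary 2.** *Fix $d\ge2$, a starting point, and features $a_1,\dots,a_m$ that span $\mathbb R^d$. Let agent $i$ observe $b_{i,j}=a_j^\top x^\circ+\varepsilon_{i,j}$, with independent standard normal errors. Let $n\to\infty$ with $q/n\to0$ and $\rho$ bounded away from $1$. For almost every fixed $\eta$ such that $\theta\le1/6$ for all $n$, the exponents conditional on the data satisfy*

$$\Lambda_{\text{GT-VR}}\ge\frac q{2n}\ \text{ for large }n,\qquad \Lambda_{\text{stationary GMS}}\le O_{\mathbb P}\Big(\frac qn\,n^{-1/d}\Big).$$

**An open set without linear convergence.** Take least squares with $n=3$, $d=1$, $W=J$, and two samples per agent. Write $H_{i,j}=a_{i,j}^2$, and let $x_i^*$ minimize $f_i$. As a reference instance, choose

$$(H_{1,1},H_{1,2})=(\tfrac12,\tfrac32),\quad H_{2,j}=H_{3,j}=1,\quad (x_1^*,x_2^*,x_3^*)=(0,3,-3),\quad x^1=1 .$$

**Theorem 5.** *The reference data and starting point have a neighborhood with the following property. For every instance in it with $x_1^*\ne x^*$, every $q\ge1$, and every $\eta\in(0,1/3]$, there is $C<\infty$ such that the stationary sampler satisfies*

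$$\mathbb EX_k^2+\mathbb EX_{k+1}^2\ge k^{-C}\quad\text{for all large }k .$$

*Nevertheless, if $\eta\le\bar\eta$ is regular, almost every run converges linearly.*

**A flat agent.** Take $n=3$, $d=1$, $x^1=2$, and

$$f_1(x)=\tfrac12x^2-\log\cosh x,\qquad f_2(x)=\tfrac12(x-1)^2,\qquad f_3(x)=\tfrac12(x+1)^2 .$$

Give agent 1 the two components $f_1\pm x^2/2$, and each other agent a single component. Then $f$ is strongly convex, $x^*=0$, agent 1 is noisy, and $f_1'(x)=O(|x|^3)$. Lemma 1 and Theorem 1 with $\beta=3$ give $\sum_kX_k^2=\infty$ almost surely, for all but countably many $\eta$. With $\bar x^k$ the network average, strong convexity then gives

$$\sum_k\mathbb E\big[|f'(\bar x^k)|^2+\|\mathbf x^k-J\mathbf x^k\|^2\big]=\infty .$$

Hence the $O(1/k)$ conclusion of Theorem 1 in [12] is false if its hypothesis on $\min_i\pi_i$ is dropped.

## 5. Conclusions

Under stationary gradient-norm sampling, one noisy agent that agrees with the solution reduces a linear rate to order $1/k$, unless all agents agree. Related losses occur on generic regression data, and Bernoulli refreshing is nearly optimal among continuous score rules when refreshes are scarce.

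We have not proved that $\mathbb P(\mathcal C)=1$ in cases (b) and (c) in general without (3.2). We also have not determined whether the factor $\log\log k$ in Theorem 3 is attained, and we have not optimized $\bar\eta$. The lower bounds do not depend on these points.

## Appendix

**Proof of Lemma 1.** Fix a finite sequence of samples and refresh sets. Then $\tau_i^k$ is an analytic function of $\eta\in\mathbb R$ that equals $x^1$ at $\eta=0$. Hence $\|\tau_i^k-x^*\|^2$ and $\|\nabla f_i(\tau_i^k)\|^2$ are nonzero analytic functions, and each has countably many zeros. There are countably many such sequences. □

**Proof of Lemma 2.** In both versions of the chain, the transition probability from any state to $i$ is at least $g_i/(nG)$, and that from $i$ to itself is at least $1/n$. Thus $\pi_i\ge g_i/(nG)$ and $\mathbb P(S=\{i\})\ge\pi_in^{1-q}$. The unnormalized stationary weight of $i$ is at most $ng_i$, while that of an agent with maximal score is at least $G$. Thus $\pi_i\le ng_i/G$. Finally, $\pi_i\le p_i\le q\pi_i$ by stationarity. □

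Let $\mathcal F_k$ be generated by the samples $s^t$ with $t<k$ and the sets $S^t$ with $t\le k$. Given $\mathcal F_k$, the samples $s^k$ and the set $S^{k+1}$ are independent. Define

$$h_i^k=v_i^k-\nabla f_i(x^*),\qquad e_i^k=v_i^k-\nabla f_i(x_i^k),\qquad \mathbf u^k=\mathbf y^k-W\mathbf h^k .$$

The updates become

$$\mathbf x^{k+1}=W(\mathbf x^k-\eta\mathbf u^k-\eta W\mathbf h^k),\qquad \mathbf u^{k+1}=W\big(\mathbf u^k-(I-W)\mathbf h^k\big).\tag{A.1}$$

The variables $\mathbf x^k,\mathbf u^k,\boldsymbol\tau^k$ are $\mathcal F_k$-measurable. Moreover, $J\mathbf u^k=0$ and $\mathbb E[\mathbf e^k|\mathcal F_k]=0$.

**Proposition 1.** *Let Assumption 1 hold.*

*(i) For each noisy agent $i$, there is $c_i>0$ such that $\mathbb P(X_k+X_{k+1}\ge c_ir_i^k\mid\mathcal F_k)\ge1/m_i$.*

*(ii) For the stationary sampler and regular $\eta$, every agent is refreshed infinitely often, almost surely on $\{\sup_kR_k<\infty\}$. Almost surely on $\mathcal C$, we have $R_k\to0$ and $\mathbf u^k\to0$.*

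*Proof.* (i) Put $r=r_i^k$ and $c_i=\min\{1/2,\eta\sigma w_{ii}^2/4\}$. We may assume $X_k<r/2$, so that $\|x_i^k-\tau_i^k\|\ge r/2$. The $m_i$ equally likely values of $e_i^k$ have mean zero and mean square at least $\sigma^2r^2/4$. Two of them therefore differ by at least $\sigma r/2$. By (A.1), $e_i^k$ enters $x_i^{k+1}$ with coefficient $-\eta(W^2)_{ii}$, and $(W^2)_{ii}\ge w_{ii}^2$. Whatever the other agents sample, one of these two values gives $\|x_i^{k+1}-x^*\|\ge c_ir$.

(ii) If agent $i$ is refreshed finitely often, its score is eventually constant, and positive by regularity. When the snapshots are bounded, (3.1) then gives $\sum_kp_i^k=\infty$. By the conditional Borel–Cantelli lemma, this situation has probability zero. On $\mathcal C$ the snapshots are bounded, so $R_k\to0$ and hence $\mathbf h^k\to0$. The claim follows from $\|\mathbf u^{k+1}\|\le\rho\|\mathbf u^k\|+2\|\mathbf h^k\|$. □

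For the upper bounds, put $\gamma=\eta\mu/2$ and $U_k=X_k^2+4\eta^2\lambda^{-2}\|\mathbf u^k\|^2$. The next estimate follows the usual decomposition for gradient tracking [4,6].

**Proposition 2.** *Under Assumptions 1 and 2 with $\theta\le1$,*

$$\mathbb E[U_{k+1}|\mathcal F_k]\le(1-\gamma)U_k+\gamma\theta R_k^2 .\tag{A.2}$$

*If (3.2) also holds, then on every run,*

$$\sqrt{U_{k+1}}\le\Big(1-\frac{2\gamma}5\Big)\sqrt{U_k}+\frac{2\gamma}5\cdot\frac14\max_ir_i^k .\tag{A.3}$$

*Proof.* Let $A=\|J\mathbf x^k-\mathbf x^*\|$, $B=\|\mathbf x^k-J\mathbf x^k\|$, and $D=\eta\|\mathbf u^k\|$, so that $X_k^2=A^2+B^2$. First take one step of (A.1) with $\mathbf e^k=0$, and mark the results by primes. In this step $\|\mathbf h^k\|\le LX_k$. A gradient step on $f$ contracts the distance to $x^*$ by $1-\eta\mu$, so

$$A'\le(1-\eta\mu)A+\eta LB,\qquad B'\le\rho B+D+\eta LX_k,\qquad D'\le\rho D+2\eta LX_k .$$

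Apply $(ta+b)^2\le ta^2+b^2/(1-t)$, valid for $0\le t<1$, to each bound. Since $\eta\mu\le\eta\kappa L\le\lambda/2$,

$$\begin{aligned}U'&\le(1-\eta\mu)A^2+(\rho+\eta\kappa L)B^2+\Big(1-\frac\lambda2\Big)\frac{4D^2}{\lambda^2}+\frac{18\eta^2L^2}{\lambda^3}X_k^2\\&\le(1-2\gamma)U_k+\frac{18\eta^2L^2}{\lambda^3}X_k^2 .\end{aligned}$$

The noise adds the vector $(-\eta W^2\mathbf e^k,\,-W(I-W)\mathbf e^k)$. In the Euclidean norm defining $U$, its squared length is at most $17\eta^2\lambda^{-2}\|\mathbf e^k\|^2$. It is centered, and $\mathbb E[\|\mathbf e^k\|^2|\mathcal F_k]\le2L^2(X_k^2+R_k^2)$. Because $52\eta^2L^2/\lambda^3=\gamma\theta$, inequality (A.2) follows.

Under (3.2), $\|\mathbf e^k\|\le\delta(X_k+R_k)$. The added vector then has length at most $\frac\gamma{10}(\sqrt{U_k}+\max_ir_i^k)$. Together with $\sqrt{U'}\le(1-\gamma/2)\sqrt{U_k}$, this gives (A.3). □

**Proposition 3.** *Under Assumptions 1 and 2 with $\theta\le1$, let $\Phi_1,\dots,\Phi_n$ be nonnegative functions, and put $V_k=U_k+\frac\gamma2\sum_i\Phi_i(r_i^k)$. Let $D_k$ be $\mathcal F_k$-measurable. Suppose that, on an event in $\mathcal F_k$,*

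$$\sum_ip_i^k\big(\Phi_i(t_i)-\Phi_i(r_i^k)\big)\le\sum_it_i^2-D_k\qquad\text{for all }t\in[0,\infty)^n.\tag{A.4}$$

*Then, on that event,*

$$\mathbb E[V_{k+1}|\mathcal F_k]\le V_k-\frac\gamma2\big(U_k+D_k-3\theta R_k^2\big).\tag{A.5}$$

*Proof.* The set $S^{k+1}$ and the vector $\mathbf x^{k+1}$ are conditionally independent. Taking $t_i=\|x_i^{k+1}-x^*\|$ in (A.4) gives

$$\mathbb E[V_{k+1}|\mathcal F_k]-V_k\le(1+\gamma/2)\,\mathbb E[U_{k+1}|\mathcal F_k]-U_k-\gamma D_k/2 .$$

Now use (A.2) and $\gamma\le1$. □

**Proof of Theorem 1.** Both claims are immediate outside $\mathcal C$. Write $r_k=r_i^k$, which is positive by regularity. On $\mathcal C$, Proposition 1(ii) gives $r_k\to0$ and $\max_jg_j^k\to\max_jg_j^*>0$. By (3.1), there is a deterministic $B$ such that, almost surely on $\mathcal C$,

$$p_i^k\le Br_k^\beta\quad\text{for all large }k.\tag{A.6}$$

Realize the sampler with independent uniform variables $\omega_k\in(0,1)$ so that $i\in S^{k+1}$ exactly when $\omega_k<p_i^k$. Include $\omega_k$ in $\mathcal F_{k+1}$. Fix $A\ge1$ and put $N=N_k=\lceil Ar_k^{-\beta}\rceil$. Let $E_k$ be the event that both of the following hold:

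- $\omega_t\ge Br_k^\beta$ for all $t\in[k,k+2N)$;
- $X_t+X_{t+1}\ge c_ir_t$ for at least $N/(2m_i)$ values of $t\in[k+N,k+2N)$.

By Proposition 1(i) and the Azuma–Hoeffding inequality,

$$\mathbb P(E_k|\mathcal F_k)\ge(1-Br_k^\beta)_+^{2N}-\exp\big(-N/(8m_i^2)\big).$$

On $\mathcal C$, the right side tends to $e^{-2AB}>0$. For each $l$, Lévy's zero–one law says that $\mathbb P(\bigcup_{t\ge l}E_t|\mathcal F_k)$ converges to the indicator of that union. Hence infinitely many $E_k$ occur, almost surely on $\mathcal C$.

If $E_k$ occurs and $k$ is large, then (A.6) and induction give $r_t=r_k$ throughout $[k,k+2N]$. Each time $t$ counted in the definition of $E_k$ satisfies $t\ge N$, and so

$$t^{1/\beta}(X_t+X_{t+1})\ge c_iA^{1/\beta}.$$

Letting $A$ run through the integers proves the first claim. With $\alpha=\max\{2/\beta-1,0\}$, the same times give

$$\sum_{t\ge k}t^\alpha(X_t+X_{t+1})^2\ge\frac{c_i^2}{2m_i}N^{1+\alpha}r_k^2\ge\frac{c_i^2}{2m_i}.$$

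The tails of this series do not tend to zero, which proves the second claim. □

**Proof of Theorem 2.** Put $K=16qn^2\kappa^2$. The step-size bound gives $\gamma\le\theta\le1/(6K)$.

*Step 1: Case (a).* If $g^k\neq0$, an agent $j$ with maximal score has $p_j^k\ge1/n$. It also satisfies $Lr_j^k\ge g_j^k\ge\mu r_i^k$ for all $i$. Hence

$$\sum_ip_i^k(r_i^k)^2\ge R_k^2/(n^2\kappa^2),$$

and this is trivial if $g^k=0$. Thus (A.4) holds with $\Phi_i(r)=r^2$ and $D_k=R_k^2/K$. Then (A.5) gives $\mathbb EV_{k+1}\le(1-\gamma/2)\mathbb EV_k$, which proves (a).

*Step 2: A local potential.* In the remaining cases, $\zeta=\max_ig_i^*>0$. Define

$$\ell_i=\frac{4qng_i^*}\zeta,\quad\Phi_i(r)=\frac{r^2}{\ell_i}\quad(i\notin Z);\qquad \ell_i=\frac{2qnL}\zeta,\quad\Phi_i(r)=\frac{2r}{\ell_i}\quad(i\in Z).$$

The potential of a neutral agent is linear in $r$ because its noise, of variance about $r^2$, lasts for about $1/r$ steps.

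When $R_k$ is small, $\max_jg_j^k$ is within a factor $2$ of $\zeta$, and $g_i^k$ is within a factor $2$ of $g_i^*$ for $i\notin Z$. For $i\in Z$, we have $\mu r_i^k\le g_i^k\le Lr_i^k$. By (3.1), there are therefore $\chi_i\in[1/K,1]$ such that

$$p_i^k=\chi_i\ell_i\quad(i\notin Z),\qquad p_i^k=\chi_i\ell_ir_i^k\quad(i\in Z).\tag{A.7}$$

Since $2r(t-r)\le t^2-r^2$, both kinds of agent satisfy

$$p_i^k\big(\Phi_i(t)-\Phi_i(r_i^k)\big)\le\chi_i\big(t^2-(r_i^k)^2\big)\le t^2-(r_i^k)^2/K.\tag{A.8}$$

Choose $\bar V\in(0,1]$ so small that $V_k\le\bar V$ implies (A.7). Proposition 3 gives

$$\mathbb E[V_{k+1}|\mathcal F_k]\le V_k-\frac\gamma{4K}(U_k+R_k^2)\qquad\text{on }\{V_k\le\bar V\}.\tag{A.9}$$

Let $\Omega_{l,k}=\{V_t\le\bar V\text{ for }l\le t\le k\}$ and $\Omega_l=\bigcap_{k\ge l}\Omega_{l,k}$. Summing (A.9) shows that $\sum_kU_k<\infty$ almost surely on $\Omega_l$. Conversely, $V_k\to0$ on $\mathcal C$ by Proposition 1(ii). Hence $\Omega_l$ increases to $\mathcal C$, up to null sets.

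*Step 3: Positive probability of convergence.* Consider the auxiliary rule that refreshes one uniformly chosen agent. Proposition 3, applied to that rule with potentials $nr^2$ and $D_k=R_k^2$, shows that $\mathbb E[U_k+R_k^2]\to0$. Some finite sequence of samples and singleton refresh sets therefore leads to $V_l\le\bar V/2$, where $V$ is the potential of Step 2. By regularity and (3.1), this sequence also has positive probability under GMS. Apply the maximal inequality to the nonnegative supermartingale obtained by stopping $V$ when it exceeds $\bar V$. Given this sequence, $\Omega_l$ has probability at least $1/2$.

*Step 4: Case (b).* The functions $p_i$ are continuous and positive at $g^*$. Fix a small $\epsilon>0$. For small $R_k$, we have $|p_i^k/p_i(g^*)-1|\le\epsilon$. Then (A.4) holds with

$$\Phi_i(r)=\frac{r^2}{(1+\epsilon)p_i(g^*)},\qquad D_k=\frac{1-\epsilon}{1+\epsilon}R_k^2 .$$

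Localize this potential as in Step 2. Inequality (A.5) gives $\mathbb E[V_k;\Omega_{l,k}]\le Ce^{-\nu k}$, where

$$\nu=\min\{\gamma/2,\ (1-\epsilon-3\theta(1+\epsilon))p^*\}.$$

Markov's inequality and the Borel–Cantelli lemma give $\limsup_kk^{-1}\log X_k^2\le-\nu$ on $\Omega_l$. Let $l\to\infty$ and then $\epsilon\to0$.

*Step 5: Case (c).* Return to the potential of Step 2, and take $\mathcal C_\epsilon=\mathcal C\cap\Omega_l$ with $l$ large. On $\{V_k\le\bar V\}$, we have $V_k^2\le C(U_k+R_k^2)$. For $M_k=\mathbb E[V_k;\Omega_{l,k}]$, inequality (A.9) and Jensen's inequality give

$$M_{k+1}\le M_k-\frac\gamma{4K}\mathbb E[U_k+R_k^2;\Omega_{l,k}]\le M_k-cM_k^2 .$$

Thus $1/M_{k+1}\ge1/M_k+c$, and $M_k=O(1/k)$. Summing the first inequality from $k$ onward proves the bound on $\sum_{t\ge k}\mathbb E[X_t^2;\mathcal C_\epsilon]$. For $i\in Z$, (A.7) gives $\mathbb E[p_i^k;\Omega_{l,k}]\le CM_k$. Summing over $k$ proves the bound on the number of refreshes.

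It remains to bound the first moment. Let $V_k^\circ$ be $V_k$ with the potentials of the neutral agents replaced by zero. By (A.8), Proposition 3 applies with $D_k=\sum_{i\notin Z}(r_i^k)^2/K$. For some $c\in(0,1)$, it yields

$$\mathbb E[V_{k+1}^\circ|\mathcal F_k]\le(1-c)V_k^\circ+\sum_{i\in Z}(r_i^k)^2\qquad\text{on }\Omega_{l,k}.$$

Take square roots, and use conditional Jensen's inequality and $\sum_{i\in Z}r_i^k\le CV_k$. We obtain

$$\mathbb E\big[\sqrt{V_{k+1}^\circ};\Omega_{l,k+1}\big]\le\sqrt{1-c}\ \mathbb E\big[\sqrt{V_k^\circ};\Omega_{l,k}\big]+CM_k .$$

Hence $\mathbb E[\sqrt{V_k^\circ};\Omega_{l,k}]=O(1/k)$. Since $X_k\le\sqrt{V_k^\circ}$, the proof is complete. □

**Proof of Theorem 3.** By (A.3), $Y_k=\max\{\sqrt{U_k},\max_ir_i^k\}$ is nonincreasing. Every agent is therefore refreshed infinitely often, by Proposition 1(ii). Using (A.3) again,

$$\limsup_k\max_ir_i^k\le\limsup_k\sqrt{U_k}\le\tfrac14\limsup_k\max_ir_i^k .$$

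Thus $Y_k\to0$ almost surely.

In case (c), let $T_l$ be the first time at which $Y_k\le2^{-l}$. By (A.3), there is a deterministic $t_1$, independent of $l$, such that $\sqrt{U_k}\le2^{-l-1}$ for all $k\ge T_l+t_1$. From that time on, one refresh brings a snapshot within $2^{-l-1}$ of $x^*$, and a snapshot within that distance remains so. For large $l$, (A.7) shows that any agent still outside that distance has $p_i^k\ge c2^{-l}$. Consequently,

$$\mathbb P\big(T_{l+1}-T_l>t_1+\lceil2c^{-1}2^l\log l\rceil\big)\le nl^{-2}.$$

The Borel–Cantelli lemma gives $T_l=O(2^l\log l)$ almost surely.

For $T_l\le k<T_{l+1}$, we have $X_k\le2^{-l}$ and $k=O(2^l\log l)$. If $l\ge\log_2k$, then $X_k\le1/k$. Otherwise, $X_k=O(k^{-1}\log\log k)$. The last assertion is Theorem 1. □

**Proof of Theorem 4.** (a) Suppose that the bound fails for agent $i$. Choose $e^{-\Lambda}<\varrho_1<\varrho_2<1-\bar p_i$. Proposition 1(i), applied to every agent, gives

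$$\mathbb ER_k^2\le C\,\mathbb E(X_k+X_{k+1})^2\le C\varrho_1^k.\tag{A.10}$$

Choose $\epsilon_0>0$ such that $R_k\le\epsilon_0$ implies $1-p_i^k\ge\varrho_2$. For $k\ge l$, let $A_k$ be the event that $r_i^l\ge\epsilon$ and that agent $i$ is not refreshed during $(l,k]$. By (A.10) and Markov's inequality,

$$\mathbb P(A_{k+1})\ge\varrho_2\big(\mathbb P(A_k)-\mathbb P(R_k>\epsilon_0)\big)\ge\varrho_2\big(\mathbb P(A_k)-C\varrho_1^k\big).$$

Iterating this inequality gives

$$\varrho_2^{\,l-k}\,\mathbb P(A_k)\ge\mathbb P(A_l)-\frac{C\varrho_1^l}{1-\varrho_1/\varrho_2},$$

where $C$ is independent of $l$ and $\epsilon$. First choose $l$ so that the last term is at most $1/4$. By regularity, we can then choose $\epsilon>0$ with $\mathbb P(A_l)\ge1/2$. It follows that $\mathbb ER_k^2\ge\epsilon^2\varrho_2^{\,k-l}/4$, which contradicts (A.10). For a continuous rule, some agent has $\bar p_i=p_i(g^*)\le q/n$.

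(b) Apply Proposition 3 with $\Phi_i(r)=nr^2/q$ and $D_k=R_k^2$. □

**Proof of Corollary 1.** Let $i$ be the neutral agent. Near $g^*$, every proposal made from $i$ is accepted, and all other scores are positive. The transition kernel is therefore continuous at $g^*$. At $g^*$, the chain cannot enter $i$ from another state, and it stays at $i$ with probability $1/n$. Hence $\bar p_i=n^{-(t_0+1)}$, and Theorem 4(a) applies.

For every $g$ and $j$, the chain starts at $j$ and stays there for $t_0$ steps with probability at least $n^{-(t_0+1)}$. The second claim follows from Proposition 3 with $\Phi_j(r)=r^2$ and $D_k=n^{-(t_0+1)}R_k^2$. □

**Proof of Corollary 2.** The constants $L$ and $\mu$ do not depend on $n$, so the first bound is Theorem 4(b). All agents are noisy by Section 2.4. By Lemma 1 and Fubini's theorem, almost every $\eta$ is almost surely regular for all $n$.

The vectors $\xi_i=m^{-1}\sum_ja_j\varepsilon_{i,j}$ are independent copies of a nondegenerate centered Gaussian. If $\bar\xi$ is their average, then $g_i^*=\|\xi_i-\bar\xi\|>0$ almost surely. We have $\min_i\|\xi_i\|=O_{\mathbb P}(n^{-1/d})$ and $\|\bar\xi\|=O_{\mathbb P}(n^{-1/2})$. Since $d\ge2$, it follows that $\min_ig_i^*=O_{\mathbb P}(n^{-1/d})$.

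For a suitable $c>0$, at least $n/2$ of the $g_j^*$ exceed $c$, with probability tending to one. On that event, both formulas in Section 2.3 give $\pi_i\le4g_i^*/(cn)$. Therefore $\min_i\bar p_i\le q\min_i\pi_i=O_{\mathbb P}(qn^{-1-1/d})$, and Theorem 4(a) completes the proof. □

**Proof of Theorem 5.** Translate so that $x^*=0$, and let $H_i=(H_{i,1}+H_{i,2})/2$. Since $W=J$, all agents share one iterate. With $H(s)=\sum_iH_{i,s_i}$, it satisfies

$$x^{k+1}=\Big(1-\frac\eta3H(s^k)\Big)x^k+\frac\eta3\sum_i(H_{i,s_i^k}-H_i)\tau_i^k .$$

In a small neighborhood of the reference instance, $2\le H(s)\le4$ and $\sum_i|H_{i,s_i}-H_i|\le H(s)/4$. Hence

$$|x^{k+1}|\le\Big(1-\frac\eta3H(s^k)\Big)|x^k|+\frac\eta3H(s^k)\cdot\frac14\max_i|\tau_i^k|.\tag{A.11}$$

All iterates and snapshots stay in $[-x^1,x^1]$. After shrinking the neighborhood, we therefore have $1\le g_2^k\le\max_jg_j^k\le5$ on every run. For regular $\eta$, the first paragraph of the proof of Theorem 3, with (A.11) in place of (A.3), gives $\mathbb P(\mathcal C)=1$. Theorem 2(b) then proves the last assertion.

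For the lower bound, consider runs in which only agent 2 is refreshed and agent 3 always draws its first sample. If agent 1 draws sample $j$, the iterate is mapped by

$$\varphi_j(x)=x-\frac\eta3\Big[(H_{1,j}+H_2+H_{3,1})x-(H_{1,j}-H_1+H_{3,1}-H_3)x^1\Big].$$

Both maps have slopes in $(1/2,\,1-\eta/2)$. Their fixed points do not depend on $\eta$ and are close to $-1/5$ and $1/7$. The closed interval $I$ between these points contains $x_1^*$. Because the slopes exceed $1/2$, we have $I=\varphi_1(I)\cup\varphi_2(I)$. This is the covering property behind expansions in non-integer bases [16].

Taking successive preimages, we find for every $T$ a point $w\in I$ and indices $j_1,\dots,j_T$ with $\varphi_{j_T}\circ\dots\circ\varphi_{j_1}(w)=x_1^*$. The same indices, applied from $x^1$, give

$$|x^{T+1}-x_1^*|\le2(1-\eta/2)^T .$$

Prescribe these samples together with $S^2=\dots=S^T=\{2\}$ and $S^{T+1}=\{1\}$. Until that last refresh, the score of agent 1 is close to $1$. By (3.1), the prescribed history has probability at least $c^T$.

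After this history, and until agent 1 is refreshed again, (3.1) gives $p_1\le C(1-\eta/2)^T$. For large $k$, choose $T=O(\log k)$, with $T<k$, so that this bound is at most $1/(2k)$ and $|x^{T+1}|\ge|x_1^*|/2$. Then

$$\mathbb P\big(r_1^k\ge|x_1^*|/2\big)\ge c^T/2\ge k^{-C}.$$

Agent 1 is noisy and $x_1^*\ne0$, so Proposition 1(i) gives the stated bound. □
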